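\documentclass[a4paper,12pt]{article}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}

\title{Double robustness in proximal indirect comparison by compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the large-sample theory of proximal indirect comparison, in which two proxies are used to carry a treatment effect from one randomized trial to another.
Su, Rytgaard, Ravn and Eriksson proved that their estimator is consistent when either of two bridge functions is correctly estimated, and asymptotically linear when both are estimated fast enough.
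We give a simpler proof, which obtains both conclusions from one expansion and dispenses with the usual mean-square estimates.
A centered Donsker class is relatively compact in \(L_2\), so it is enough to check convergence in \(L_1\), and this is immediate from the Cauchy--Schwarz inequality.
The uniform bounds in the original theorem turn out to be unnecessary.
\end{abstract}

\section{Introduction}

An indirect comparison contrasts two treatments that were studied in separate randomized controlled trials (RCTs).
It requires an effect measured in a source trial to be evaluated in the population of a target trial, which is difficult when the populations differ in unrecorded effect modifiers.
Building on proximal causal inference \citep{miao2018,cui2024}, \citet{su2024} addressed this difficulty with a pair of proxies and a pair of bridge functions.
Their main theorem, Theorem~1, gives the double robustness and asymptotic linearity of the resulting estimator.

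Their proof takes the standard route.
The bias is written as a product of two estimation errors, and consistency is obtained from a Glivenko--Cantelli argument.
For asymptotic linearity, a second expansion is made, and both the fitted estimating function and its error are bounded in \(L_2\), term by term.
This last step is laborious because the estimating function contains the product of the bridge functions, and a product of \(L_2\) functions need not lie in \(L_2\).
The theorem assumes seven uniform bounds to carry these estimates through.

In this work, we remove that step.
Multiplication is continuous from \(L_2\times L_2\) to \(L_1\) with no further conditions, and the Donsker condition, which the theorem already assumes, makes convergence in \(L_1\) as good as convergence in \(L_2\).
The argument does not depend on whether the bridge estimators have the correct limits, so one expansion serves for both parts of the theorem.
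We recover the theorem in full, under weaker hypotheses.
The only input from empirical process theory is the basic characterization of a Donsker class.

\section{Observed data and target parameter}

Let \(S=1\) mark the source RCT and \(S=0\) the target RCT.
Both trials record covariates \(X\) and an adjustment proxy \(W\).
The source trial also records a treatment \(A\in\{0,1\}\), an outcome \(Y\) and a reweighting proxy \(Z\).
As in \citet{su2024}, the data are \(n\) independent copies of \(O=(S,SA,X,SY,W,SZ)\), with law \(P\) and \(\alpha=P(S=0)\in(0,1)\).
The randomization probabilities \(e(a\mid X)=P(A=a\mid X,S=1)\) are known and positive, and we put \(\tilde Y=(2A-1)Y/e(A\mid X)\).
The effect of interest is \(\theta=E\{Y(1)-Y(0)\mid S=0\}\), where \(Y(0)\) and \(Y(1)\) are integrable potential outcomes.

We write \(P^1\) for the law given \(S=1\) and \(\|\cdot\|\) for the norm of \(L_2(P^1)\).
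The letter \(h\) always denotes an element of \(L_2(W,X;P^1)\), the space of \(P^1\)-square-integrable functions of \((W,X)\), and \(q\) denotes an element of \(L_2(Z,X;P^1)\).
The empirical measure is \(P_n\), and \(\Gn=n^{1/2}(P_n-P)\).
In \(Pf=\int f\,\mathrm{d}P\), a data-dependent \(f\) is held fixed.
Convergence in probability refers to outer probability where measurability is in doubt.

\section{Bridge functions and proximal identifiability}

\subsection{A mixed bias identity}

For the asymptotic theory, we need only one assumption on \(P\).

\begin{assumption}[Bridge functions]
\label{asn:bridge}
We have \(\|\tilde Y\|<\infty\) and \(P(S=1\mid W,X)>0\) almost surely, and there are \(h_0\in L_2(W,X;P^1)\) and \(q_0\in L_2(Z,X;P^1)\) such that, \(P^1\)-almost surely,
\begin{equation}
\label{eqn:bridge}
E(\tilde Y-h_0\mid Z,X,S=1)=0,\qquad
E(q_0\mid W,X,S=1)=\frac{P(S=0\mid W,X)}{P(S=1\mid W,X)}.
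\end{equation}
\end{assumption}

The solutions need not be unique.
We fix one pair and define
\[
\theta_0=E(h_0\mid S=0),\qquad m(h,q)=Sq(\tilde Y-h)+(1-S)h.
\]

\begin{lemma}
\label{lem:mean}
Under Assumption~\ref{asn:bridge}, the map \(m\) is continuous from \(L_2(W,X;P^1)\times L_2(Z,X;P^1)\) to \(L_1(P)\), and
\begin{equation}
\label{eqn:mixed}
Pm(h,q)=\alpha\theta_0-P\{S(q-q_0)(h-h_0)\}.
\end{equation}
\end{lemma}

Lemma~\ref{lem:mean} is proved in Supplementary Material \S\ref{sec:mean-proof}.
Equation~\eqref{eqn:mixed} is the known mixed bias identity, whose sources are given in \S\ref{sec:connections}.

\subsection{Causal interpretation}

The asymptotic theory concerns \(\theta_0\) and does not use this subsection.
We include it because \eqref{eqn:mixed} also gives a short derivation of the identification formulae in Proposition~2 of \citet{su2024}.
Let \(U\) be the unobserved effect modifiers, and write \(f^\circ=E(f\mid X,U,S=1)\) and \(r=P(S=0\mid X,U)/P(S=1\mid X,U)\).

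\begin{assumption}[Causal model]
\label{asn:causal}
\hfill
\begin{enumerate}[label=(\roman*)]
\item \(Y=Y(A)\) in the source trial, and \(\{Y(0),Y(1),U\}\indep A\mid(X,S=1)\);
\item \(P(S=1\mid X,U)>0\), and \(\tau=E\{Y(1)-Y(0)\mid X,U,S\}\) depends only on \((X,U)\);
\item \((Z,W,U)\indep A\mid(X,S=1)\), \(Z\indep W\mid(X,U,S=1)\), \(Z\indep Y\mid(A,X,U,S=1)\) and \(W\indep S\mid(X,U)\);
\item some \(h^u\) satisfies \((h^u)^\circ=\tilde Y^\circ\), or some \(q^u\) satisfies \((q^u)^\circ=r\), \(P^1\)-almost surely.
\end{enumerate}
\end{assumption}

\begin{proposition}[Identifiability]
\label{ppn:identification}
Under Assumptions~\ref{asn:bridge} and \ref{asn:causal}, \(\theta=\theta_0=\alpha^{-1}E(Sq_0\tilde Y)\).
\end{proposition}

The proof is in Supplementary Material \S\ref{sec:identification-proof}.
We impose the equations in (iv) throughout the source population, whereas \citet{su2024} state them almost surely in the target population.
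The distinction matters when the source population has larger support.
For example, let \(X\), \(W\) and \(Z\) be constant and \(Y(a)=aU\), with \(U=0\) in the target and \(U\sim\mathrm{Bernoulli}(1/2)\) in the source.
Then \(h^u=0\) solves its equation on the target population, but \(\theta=0\) and \(\theta_0=1/2\).

\section{Asymptotic theory without uniform bounds}

\subsection{Convergence inside a Donsker class}

Let \(\rho(f,g)\) be the standard deviation of \(f-g\) under \(P\).
A class \(\G\subset L_2(P)\) is \(P\)-Donsker if and only if it is totally bounded under \(\rho\) and, for every \(\varepsilon>0\),
\begin{equation}
\label{eqn:equicontinuity}
\lim_{\delta\downarrow0}\limsup_{n\to\infty}
\mathrm{pr}\bigg\{\sup_{f,g\in\G:\,\rho(f,g)<\delta}|\Gn(f-g)|>\varepsilon\bigg\}=0;
\end{equation}
see \citet[\S2.1.2]{vdvw1996}.
The standard proof of asymptotic linearity uses only \eqref{eqn:equicontinuity}.
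Using total boundedness as well gives the following.

\begin{lemma}
\label{lem:compact}
Suppose that a random function \(\hat g\) belongs to a fixed \(P\)-Donsker class with probability tending to one, and that \(P|\hat g-g|=o_P(1)\) for a nonrandom \(g\in L_1(P)\).
Then \(g\in L_2(P)\) and \(\Gn(\hat g-g)=o_P(1)\).
\end{lemma}

Lemma~\ref{lem:compact} is proved in Supplementary Material \S\ref{sec:compact-proof}.

\subsection{One expansion for the doubly robust estimator}

Let \(\hat h\) and \(\hat q\) be bridge estimators, which may be computed from the whole sample, and let \(\hat\alpha=P_n(1-S)\).
The estimator of \citet{su2024} is
\[
\hat\theta=P_n\hat\ell,\qquad \hat\ell=m(\hat h,\hat q)/\hat\alpha.
\]
It may be defined arbitrarily when \(\hat\alpha=0\), an event of vanishing probability.

\begin{assumption}[Bridge estimators]
\label{asn:estimators}
\hfill
\begin{enumerate}[label=(\roman*)]
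\item \(\|\hat h-\bar h\|=o_P(1)\) and \(\|\hat q-\bar q\|=o_P(1)\) for some nonrandom \(\bar h\) and \(\bar q\);
\item \(\hat\ell\) belongs to a fixed \(P\)-Donsker class with probability tending to one.
\end{enumerate}
\end{assumption}

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{asn:bridge} and \ref{asn:estimators} hold, and put
\[
\bar\phi=\{m(\bar h,\bar q)-(1-S)\theta_0\}/\alpha,\qquad
B_n=P\{S(\hat q-q_0)(\hat h-h_0)\}.
\]
Then \(\bar\phi\in L_2(P)\) and
\begin{equation}
\label{eqn:expansion}
\hat\theta-\theta_0=(P_n-P)\bar\phi-B_n/\hat\alpha+o_P(n^{-1/2}).
\end{equation}
In particular:
\begin{enumerate}
\item If \(\bar h=h_0\) or \(\bar q=q_0\), then \(\hat\theta\to\theta_0\) in probability.
\item If \(\bar h=h_0\), \(\bar q=q_0\) and \(\|\hat q-q_0\|\,\|\hat h-h_0\|=o_P(n^{-1/2})\), then \(\hat\theta-\theta_0=P_n\phi_0+o_P(n^{-1/2})\), where the influence function
\[
\phi_0=\frac{S}{\alpha}q_0(\tilde Y-h_0)+\frac{1-S}{\alpha}(h_0-\theta_0)
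\]
has mean zero and finite variance.
\end{enumerate}
\end{theorem}

The proof is in Supplementary Material \S\ref{sec:main-proof}.
Statements 1 and 2 are the conclusions of Theorem~1 of \citet{su2024}, so it remains to see that their hypotheses imply ours.
Every condition in the next proposition is part of their Assumptions~4 and~5.

\begin{proposition}
\label{ppn:original}
Suppose that \(Th=E(h\mid Z,X,S=1)\) defines a bijection from \(L_2(W,X;P^1)\) to \(L_2(Z,X;P^1)\), and that \(e\geq M^{-1}\), \(P(S=1\mid W,X)\geq M^{-1}\) and \(E(Y^2\mid Z,X,S=1)\leq M\) for a constant \(M\).
Then Assumption~\ref{asn:bridge} holds, with unique \(h_0\) and \(q_0\).
\end{proposition}

This is verified in Supplementary Material \S\ref{sec:original-proof}.
Assumption~\ref{asn:estimators}(i) is a hypothesis of their theorem, and Assumption~\ref{asn:estimators}(ii) follows from their Assumption~5(i), which makes a class containing \(\hat\ell\) Donsker.
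As printed, that class lets \(h\) and \(q\) range over all of \(L_2\), so it contains every multiple of \(1-S\) and cannot be totally bounded.
It has to be read as restricted to the models in which the estimators take values.
We make no use of this slip, and Assumption~\ref{asn:estimators}(ii) holds under any such restriction.

\subsection{Connections to other proofs of asymptotic linearity}
\label{sec:connections}

Identities of the form \eqref{eqn:mixed} were studied by \citet{robins2008} and \citet{rotnitzky2021}.
For nuisance functions that solve integral equations, see \citet{ghassami2022} and \citet[Lemma~1]{bennett2023}.
The present instance occurs in the proof of \citet{su2024}, as does the exact decomposition \eqref{eqn:exact} from which we start.

The closest general arguments that we know are those of \citet{ghassami2022}, \citet{chernozhukov2023} and \citet[Corollary~2]{bennett2023}.
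They treat sample-split estimators.
Like \citet{su2024}, they pair the mixed bias identity with mean-square control of the fitted estimating function, which they secure through boundedness or mean-square continuity conditions.
Without sample splitting, the usual tool is Lemma~19.24 of \citet{vdv1998}, extended by \citet{vdvw2007}, and it too takes \(L_2\) convergence as a hypothesis.
Lemma~\ref{lem:compact} is a version of that tool with \(L_1\) in place of \(L_2\).
With this change, the mean-square estimates and the conditions that support them drop out.

The topological fact behind Lemma~\ref{lem:compact}, that a continuous injection on a compact set has a continuous inverse, is classical.
It is associated with Tikhonov in the theory of ill-posed problems, and \citet{newey2003} use compactness in this way for instrumental variable regression.
We apply it to the inclusion of \(L_2\) in \(L_1\).
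The lemma may well be folklore; our contribution is its use to shorten the proof and weaken the hypotheses.

\section{An example with unbounded bridge functions}

In the main simulation design of \citet[\S5.1]{su2024}, \(X\) is bounded, \(e=1/2\), and \(Z\), \(W\) and \(Y\) have Gaussian noise and finite exponential moments of every order.
The bridge functions belong to the families
\[
h_\eta=(1,W^\T,X^\T)\eta,\qquad q_\xi=\exp\{(1,Z^\T,X^\T)\xi\},
\]
with true values \(\eta_0\) and \(\xi_0\) that give nonzero weight to \(W\) and \(Z\).
They are therefore unbounded, and the original theorem, which requires bounded \(h_0\) and \(\hat q\), does not apply.

Theorem~\ref{thm:main} does apply.
For \((a,\eta,\xi)\) in a small ball around \((\alpha,\eta_0,\xi_0)\), the functions \(h_\eta\), \(Sq_\xi\) and \(m(h_\eta,q_\xi)/a\), together with their parameter gradients, are bounded by the square-integrable variable \(C\exp\{C(|W|+S|Z|+S|Y|)\}\) for some \(C\).
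A family in \(L_2(P)\) that is Lipschitz in a bounded Euclidean parameter, with a square-integrable Lipschitz constant, is Donsker \citep[Example~19.7]{vdv1998}.
Thus any \(n^{1/2}\)-consistent estimators of \(\eta_0\) and \(\xi_0\) satisfy Assumption~\ref{asn:estimators}.
Their product error is \(O_P(n^{-1})\), so \(\hat\theta\) is asymptotically linear.

\section{Discussion}

Expansion~\eqref{eqn:expansion} shows exactly what the rate condition is for.
When both limits are correct, \(\hat\theta\) is asymptotically linear with influence function \(\phi_0\) if and only if \(B_n=o_P(n^{-1/2})\).
When only one is correct, the expansion still gives \(\hat\theta-\theta_0=O_P(n^{-1/2}+|B_n|)\).

Lemma~\ref{lem:compact} is not specific to indirect comparison, and it can be used for any estimating function that is \(L_1\)-continuous in its nuisance parameters.
It does rely on the Donsker condition.
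If that condition is traded for cross-fitting, compactness is lost, and mean-square convergence has to be obtained by other means.

\section*{Supplementary material}

All proofs are given in the Supplementary Material below.
The proof of Theorem~\ref{thm:main} consists of \S\ref{sec:mean-proof}, \S\ref{sec:compact-proof} and \S\ref{sec:main-proof}.

\newpage
\begin{center}
{\large Supplementary material}
\end{center}

\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:mean}}
\label{sec:mean-proof}

The second equation in \eqref{eqn:bridge} says that \(E(Sq_0\mid W,X)=E(1-S\mid W,X)\).
This and the Cauchy--Schwarz inequality give
\[
P|Sq\tilde Y|\leq\|q\|\|\tilde Y\|,\qquad
P|Sqh|\leq\|q\|\|h\|,\qquad
P|(1-S)h|=P(Sq_0|h|)\leq\|q_0\|\|h\|.
\]
Thus \(m\) is a sum of bounded linear and bilinear maps into \(L_1(P)\), and so is continuous.
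Applying one bridge equation to each of its two summands,
\[
P\{Sq(\tilde Y-h)\}=-P\{Sq(h-h_0)\},\qquad
P\{(1-S)h\}=\alpha\theta_0+P\{Sq_0(h-h_0)\}.
\]
Their sum is \eqref{eqn:mixed}. \qed

\subsection{Proof of Proposition~\ref{ppn:identification}}
\label{sec:identification-proof}

Assumption~\ref{asn:causal}(i) and (ii) give \(\tilde Y^\circ=\tau\) and \(\alpha\theta=E\{(1-S)\tau\}=E(Sr\tau)\).
By (iii), given \((X,U,S=1)\), the proxy \(Z\) is independent of \((A,Y)\), and it is also independent of \(W\).
Hence \(E\{Sq(\tilde Y-h)\}=E\{Sq^\circ(\tau-h^\circ)\}\).
Since \(W\indep S\mid(X,U)\), we also have \(E\{(1-S)h\}=E\{(1-S)h^\circ\}=E(Srh^\circ)\).
Therefore
\begin{equation}
\label{eqn:latent}
Pm(h,q)=\alpha\theta-E\{S(q^\circ-r)(h^\circ-\tau)\}.
\end{equation}
Take \((h,q)=(h^u,q_0)\) or \((h_0,q^u)\), whichever (iv) provides.
The products in \eqref{eqn:mixed} and \eqref{eqn:latent} both vanish, so \(\theta=\theta_0\).
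Finally, \eqref{eqn:mixed} at \((0,q_0)\) reads \(E(Sq_0\tilde Y)=\alpha\theta_0\). \qed

\subsection{Proof of Lemma~\ref{lem:compact}}
\label{sec:compact-proof}

Let \(\G\) be the Donsker class and \(K\) the closure of \(\{f-Pf:f\in\G\}\) in \(L_2(P)\).
By total boundedness, \(K\) is compact.
The inclusion of \(K\) in \(L_1(P)\) is continuous and injective, so its image is closed and its inverse is continuous.

Now \(\hat g-P\hat g\) lies in \(K\) with probability tending to one, and it converges in probability to \(g-Pg\) in \(L_1(P)\).
Closedness gives \(g-Pg\in K\), so \(g\in L_2(P)\).
Continuity of the inverse gives \(\rho(\hat g,g)=o_P(1)\).

Since \(g-Pg\in K\), there are nonrandom \(g_n\in\G\) with \(\rho(g_n,g)\to0\).
Then \(\Gn(\hat g-g_n)=o_P(1)\) by \eqref{eqn:equicontinuity}, and \(\Gn(g_n-g)=o_P(1)\) by Chebyshev's inequality. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
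\label{sec:main-proof}

By \eqref{eqn:mixed}, \(P\hat\ell=(\alpha\theta_0-B_n)/\hat\alpha\).
As \(\hat\alpha-\alpha=(P_n-P)(1-S)\), we have exactly
\begin{equation}
\label{eqn:exact}
\hat\theta-\theta_0=(P_n-P)\hat\ell-\frac{\theta_0}{\hat\alpha}(P_n-P)(1-S)-\frac{B_n}{\hat\alpha}.
\end{equation}
Put \(\bar\ell=m(\bar h,\bar q)/\alpha\).
Since \((\hat\alpha,\hat h,\hat q)\to(\alpha,\bar h,\bar q)\) in probability, the continuity in Lemma~\ref{lem:mean} gives \(P|\hat\ell-\bar\ell|=o_P(1)\).
By Lemma~\ref{lem:compact}, \(\bar\ell\) and hence \(\bar\phi\) lie in \(L_2(P)\), and replacing \(\hat\ell\) by \(\bar\ell\) in the first term of \eqref{eqn:exact} costs \(o_P(n^{-1/2})\).
So does replacing \(\hat\alpha\) by \(\alpha\) in the second term, because \((P_n-P)(1-S)=O_P(n^{-1/2})\).
This proves \eqref{eqn:expansion}.

Both statements now follow from \((P_n-P)\bar\phi=O_P(n^{-1/2})\) and
\[
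|B_n|\leq\|\hat q-q_0\|\,\|\hat h-h_0\|.
\]
In statement 1, one factor is \(o_P(1)\) and the other is \(O_P(1)\).
In statement 2, the product is \(o_P(n^{-1/2})\), while \(\bar\phi=\phi_0\), and \(P\phi_0=0\) by \eqref{eqn:mixed} at \((h_0,q_0)\). \qed

\subsection{Proof of Proposition~\ref{ppn:original}}
\label{sec:original-proof}

The bounds give \(\|\tilde Y\|^2\leq M^3\), and the odds \(\omega=P(S=0\mid W,X)/P(S=1\mid W,X)\) are at most \(M\).
The operator \(T\) is a bijective contraction between Hilbert spaces.
By the bounded inverse theorem, its adjoint \(T^*q=E(q\mid W,X,S=1)\) is also bijective, with inverse \((T^{-1})^*\).
Equations~\eqref{eqn:bridge} read \(Th_0=E(\tilde Y\mid Z,X,S=1)\) and \(T^*q_0=\omega\).
Both right-hand sides lie in \(L_2(P^1)\), so each equation has exactly one solution. \qed

\end{document}
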